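# Linear Separation by Narrow GELU and SiLU Networks: Exact Width and the Limits of Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that is no wider than its input cannot separate linked or nested classes when its activation is monotone. GELU and SiLU are not monotone, and they can undo links by folding space. We determine whether folding is enough to separate all classes. For these activations, the least width that makes every two disjoint compact subsets of $\mathbb R^d$ linearly separable is $2$ when $d=2$ and $d+1$ for every $d\ge3$. The lower bound holds at any depth for all unimodal activations and for the sine, even with arbitrary homeomorphisms between layers. In dimension three, we construct nested classes from two trefoil exteriors and show that their configuration can be recovered after every fold that keeps the classes disjoint. In dimensions four and higher, we construct classes with a linking matrix that no such fold can change.

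## 1 Introduction

A deep classifier succeeds when its hidden layers move two classes to opposite sides of a hyperplane. For inputs in $\mathbb R^d$, width $d+1$ is enough to do this for any two disjoint compact classes. Is the extra neuron necessary?

For monotone activations it is, because layers of width $d$ are limits of homeomorphisms. This argument fails for GELU and SiLU, which decrease to a minimum and then increase. Up to changes of coordinates, one such neuron applies the *fold*
$$F(t,y)=(|t|,y),\qquad (t,y)\in\mathbb R\times\mathbb R^{d-1}.$$
A fold can open a spherical shell or turn two linked circles into disjoint arcs. A lower bound must therefore identify a structure that survives any number of folds, although a classifier may merge points of one class and behave arbitrarily between the classes.

Our contributions are:

- **An obstruction in dimension three.** We give two compact polyhedra in $\mathbb R^3$ that no composition of folds and homeomorphisms separates.
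- **An obstruction in every higher dimension.** We split the linking class into four parts at each fold. Torsion and cup products then force a linking matrix to stay constant, for every $d\ge4$.
- **Exact width.** One fold suffices in the plane. This determines the separation width of GELU and SiLU networks for all $d\ge2$.

## 2 Related Work

**Topology of narrow classifiers.** Olah [15] popularized nested and linked classes as obstacles for narrow networks. Hanin and Sellke [8] and Johnson [11] proved level-set obstructions at width $d$, for ReLU and for limits of injective activations respectively. Yang, Zhou and Zhou [18] separate suitable compact sets at width $d$ using diffeomorphisms. The closest work is that of Ren and Lim [16]. They obtain the bound $d+1$ for continuous monotone activations and show that folding can undo links. Our lower bounds apply to networks that fold.

**Minimum width for approximation.** Width $\max\{d,2\}$ suffices for scalar $L^p$ approximation on a cube with GELU or SiLU [12]. Such approximation permits errors on small sets, so it does not give separation. Cai [2] asked whether a continuous, necessarily non-monotone, activation can reach width $d$ in the uniform norm when $d\ge2$. Separation is weaker than uniform approximation, so our lower bounds also apply to that problem for the activations we treat.

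**Techniques.** The three-dimensional argument uses theorems of Gabai [6] and of Freedman, Hass and Scott [5], which replace singular surfaces by embedded ones. The higher-dimensional argument uses the Lusternik–Schnirelmann principle that cohomology classes with disjoint supports have zero product. The planar construction follows the diffeomorphism approach to narrow networks [2, 10] and the Lie-bracket method used in [4].

## 3 Separation under Folding: Geometry and Width

### 3.1 Separation Width and Folding Maps

A network is a scalar function $g=T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0$, with affine maps $T_j$ and a coordinatewise activation $\sigma$. Its width is the size of its largest hidden layer. It *separates* $(K_0,K_1)$ if $g<0$ on $K_0$ and $g>0$ on $K_1$. Let $w_\sigma(d)$ be the least width at which every disjoint pair of compact sets in $\mathbb R^d$ can be separated. Depth is unrestricted.

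**Definition 3.1 (Folding maps and activations).** A *folding map* of $\mathbb R^d$ is a finite composition of homeomorphisms of $\mathbb R^d$ and copies of $F$. It separates a pair if its first coordinate does. A *folding activation* is a locally uniform limit of folding maps of $\mathbb R$.

**Lemma 3.2 (Reduction to folding maps).** Continuous monotone functions, continuous unimodal functions, and the sine are folding activations. These include ReLU, GELU and SiLU. If a network of width at most $d$ with folding activations separates two compact subsets of $\mathbb R^d$, then so does a folding map.

The proof is given in Appendix B.2.

### 3.2 Locks in Dimension Three

Regard $\mathbb R^3$ as a subset of $S^3$. The *sides* of a closed connected surface are the closures of its two complementary components in $S^3$. Let $E$ be the oriented exterior of a trefoil knot of either handedness. Write $E\natural E$ for the boundary connected sum of two copies with the same handedness.

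**Definition 3.3 (Lock).** A *lock* is a triple $(A,B,C)$ of disjoint compact polyhedra in $\mathbb R^3$ with the following properties.

1. $C$ is a closed connected surface of genus two with sides $X$ and $Y$. It is incompressible in $Y$, and $X\cong E\natural E$ as oriented manifolds.
2. $A\subset\operatorname{int}X$ is connected. There are piecewise linear (PL) maps $f_1,f_2$ from the torus to $A$ that are $\pi_1$-injective into $X$ and whose images in homology together span $H_1(X;\mathbb Q)\cong\mathbb Q^2$.
3. $B$ is a closed connected surface of genus at most two that separates $A$ from $C$.

A pair of disjoint open sets $(O_0,O_1)$ in $\mathbb R^3$ is *locked* if some lock satisfies $A\cup C\subset O_0$ and $B\subset O_1$.

The middle surface need not be parallel to $C$. Nevertheless, the other two pieces determine the topology of its inner side.

**Lemma 3.4 (Rigidity of the middle surface).** Let $(A,B,C)$ be a lock. Let $X_B$ be the side of $B$ containing $A$, and $Y_B$ the other side.

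- (a) Both $B$ and $C$ are incompressible in $Y_B$.
- (b) $X_B\cong X$ as oriented manifolds.
- (c) If $\rho$ is a reflection of $\mathbb R^3$, then $(A,\rho B,C)$ is not a lock.

**Proposition 3.5 (Persistence under a fold).** Let $O_0,O_1\subset\mathbb R^3$ be disjoint open sets. If $(F^{-1}O_0,F^{-1}O_1)$ is locked, then $(O_0,O_1)$ is locked.

Part (c) of the lemma lets us replace $B$ by a surface that misses the folding plane. The fold then alters the remaining surfaces only inside discs, so their homotopy classes are unchanged.

**Theorem 3.6 (Obstruction in dimension three).** Locks exist. For every lock, no folding map of $\mathbb R^3$ separates $(A\cup C,\,B)$.

The proofs are given in Appendix C.

### 3.3 Linking in Dimensions Four and Higher

Homology and cohomology now have coefficients in $\mathbb F_2$ unless stated otherwise. We write $\beta$ for the Bockstein homomorphism and $/$ for the slant product in either factor.

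Let $A,B\subset\mathbb R^d$ be compact polyhedra, and let $G:\mathbb R^d\to\mathbb R^d$ be continuous with $G(A)\cap G(B)=\varnothing$. The *linking class*
$$\theta(G)\in H^{d-1}(A\times B;\mathbb Z)$$
is the pullback of a fixed generator of $H^{d-1}(\mathbb R^d\setminus\{0\};\mathbb Z)$ under $(a,b)\mapsto G(a)-G(b)$. It vanishes if a hyperplane separates the two images. Composing $G$ with a homeomorphism changes at most its sign, because the space of ordered pairs of distinct points has the homotopy type of $S^{d-1}$.

**Lemma 3.7 (Four-sector decomposition).** If $FG(A)\cap FG(B)=\varnothing$, there are classes $u_\pm,v_\pm\in H^{d-1}(A\times B;\mathbb Z)$ such that
$$u_++u_-+v_++v_-=0,\qquad \theta(G)=u_++v_-,\qquad \theta(FG)=u_++u_-. \tag{1}$$
Moreover, for all $z,z'\in H_*(B)$ and $n,n'\in H_*(A)$,
$$(u_+/z)\smile(u_-/z')=0,\qquad (v_+/n)\smile(v_-/n')=0. \tag{2}$$

The first relation in (2) holds on $A$ and the second on $B$. They constrain different degrees of cohomology, and we use torsion to connect them. Set
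$$p=\lfloor d/2\rfloor-1,\qquad r=d-p-2,\qquad I_1=\{1,2,3\},\qquad I_2=\{4,5,6\},$$
and let $i^*=i\pm3$ be the partner of $i$ in the other block.

**Lemma 3.8 (A rigid linked pair).** For every $d\ge4$, there are disjoint compact polyhedra $A,B\subset\mathbb R^d$ and classes $n_i\in H_{r+1}(A)$, $z_i\in H_{p+1}(B)$, $1\le i\le6$, with the following properties. Write $m_i=\beta n_i$ and $c_i=\beta z_i$.

1. The linking numbers satisfy $\operatorname{lk}(m_i,z_j)=\delta_{ij}$.
2. If $x,y\in H^r(A)$ and $x\smile y=0$, then $\sum_{i=1}^6x(m_i)y(m_{i^*})=0$.
3. If $x,y\in H^p(B)$ and $x\smile y=0$, then $(x(c_i))_{i\in I_k}$ and $(y(c_i))_{i\in I_k}$ are linearly dependent for $k=1,2$.

**Theorem 3.9 (Obstruction in higher dimensions).** For this pair, every folding map $G$ with $G(A)\cap G(B)=\varnothing$ satisfies
$$\langle\theta(G),m_i\times z_j\rangle=\delta_{ij}.$$
In particular, no folding map separates $(A,B)$.

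The proofs are given in Appendix D.

### 3.4 Exact Width

**Proposition 3.10 (Separation in the plane).** GELU networks and SiLU networks of width two separate every disjoint pair of compact subsets of $\mathbb R^2$.

**Theorem 3.11 (Exact separation width).** Every folding activation satisfies $w_\sigma(d)\ge d+1$ for $d\ge3$. For GELU and SiLU,
$$w_\sigma(d)=\begin{cases}2,&d=2,\\ d+1,&d\ge3.\end{cases}$$

The proofs are given in Appendix E.

**Connection to other architectures.** Theorems 3.6 and 3.9 apply to any composition of locally uniform limits of folding maps. They therefore allow invertible flow layers and a different folding activation at each neuron.

They also cover residual blocks $x\mapsto x+v\,\mathrm{ReLU}(w^\top x+b)$ on $\mathbb R^d$. If $w^\top v=0$, such a block is a homeomorphism. Otherwise, in suitable affine coordinates, it changes a single coordinate by a monotone or unimodal function.

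## 4 Conclusion

For separating arbitrary compact classes, the non-monotonicity of GELU and SiLU saves one neuron in the plane and none in any higher dimension. In dimension three, the obstruction comes from incompressible surfaces and the chirality of the trefoil. From dimension four onward, it comes from a conserved linking matrix.

## References

[1] F. Bonahon. Bouts des variétés hyperboliques de dimension 3. *Ann. of Math.* 124, 1986.

[2] Y. Cai. Achieve the minimum width of neural networks for universal approximation. ICLR, 2023.

[3] R. Canary and Y. Minsky. On limits of tame hyperbolic 3-manifolds. *J. Differential Geom.* 43, 1996.

[4] C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2, 2020.

[5] M. Freedman, J. Hass and P. Scott. Least area incompressible surfaces in 3-manifolds. *Invent. Math.* 71, 1983.

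[6] D. Gabai. Foliations and the topology of 3-manifolds. *J. Differential Geom.* 18, 1983.

[7] C. Gordon and J. Luecke. Knots are determined by their complements. *J. Amer. Math. Soc.* 2, 1989.

[8] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[9] J. Hempel. *3-Manifolds*. Princeton University Press, 1976.

[10] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. NeurIPS, 2025.

[11] J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR, 2019.

[12] N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR, 2024.

[13] E. Moise. *Geometric Topology in Dimensions 2 and 3*. Springer, 1977.

[14] R. Myers. Excellent 1-manifolds in compact 3-manifolds. *Topology Appl.* 49, 1993.

[15] C. Olah. Neural networks, manifolds, and topology. Blog post, 2014.

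[16] J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.

[17] F. Waldhausen. On irreducible 3-manifolds which are sufficiently large. *Ann. of Math.* 87, 1968.

[18] X.-S. Yang, X. Zhou and Q. Zhou. Relocation of compact sets in $\mathbb R^n$ by diffeomorphisms and linear separability of datasets in $\mathbb R^n$. arXiv:2604.21393.

## Appendix A Limitations and Future Directions

**Activation assumptions.** The lower bounds are proved for folding activations, not for all continuous ones. They do not cover a function such as $t^3-t$, whose short decreasing branch lies between two longer increasing branches. In the proof of Proposition 3.5, the global reflection symmetry of a fold is essential.

**Exact separation.** The results concern classification of entire compact sets. They give no positive lower bound on the probability of error under a data distribution. The planar construction gives no depth bound.

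## Appendix B Technical Conventions and the Reduction

### B.1 Results from Low-Dimensional Topology

Three-dimensional arguments take place in the PL category. We use the following standard facts; see [9].

- Each side of a closed connected surface of genus $g$ in $S^3$ is irreducible, has $\pi_2=0$, and has first Betti number $g$.
- A two-sided surface of positive genus is incompressible exactly when it is $\pi_1$-injective.
- A compressible torus in an orientable irreducible manifold bounds a solid torus or lies in a ball.

Every incompressible torus in $E$ is parallel to its boundary. An incompressible torus in $E\natural E$ can be isotoped off the summing disc, so it bounds a submanifold isotopic to a shrunken summand. Since the trefoil is chiral, $E$ has no orientation-reversing self-homeomorphism [7]. It follows that $E\natural E$ has none either.

We also use three theorems.

**(T1) Myers [14].** Let $M$ be a compact connected 3-manifold whose boundary consists of two tori. Some properly embedded arc joining the tori has an exterior with incompressible boundary.

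**(T2) Gabai [6, Corollary 6.18].** In a compact oriented 3-manifold, the singular and embedded Thurston norms agree. In particular, an integral homology class represented by a map from a closed surface of genus two is represented by an embedded closed surface whose components all have genus at most two.

**(T3) Freedman–Hass–Scott [5], in the form used in [1, 3], and Waldhausen [17].** Let $C$ be a closed orientable incompressible surface of positive genus in the interior of a compact orientable irreducible 3-manifold $M$. If $f:C\to\operatorname{int}M$ is homotopic to the inclusion, then every neighborhood of $f(C)$ contains an embedded surface ambient isotopic to $C$ relative to $\partial M$.

Finally, homeomorphisms of $\mathbb R^2$ and $\mathbb R^3$ are locally uniform limits of PL homeomorphisms [13]. In the plane these can be smoothed to diffeomorphisms.

### B.2 Proof of Lemma 3.2

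A continuous monotone function is a limit of the homeomorphisms $\sigma(t)\pm\varepsilon t$.

Suppose that $\sigma$ is nonincreasing up to $\tau$ and nondecreasing afterward. Put
$$h(t)=\operatorname{sign}(t-\tau)\bigl(\sigma(t)-\sigma(\tau)\bigr). \tag{3}$$
Then $h_\varepsilon(t)=h(t)+\varepsilon(t-\tau)$ is a homeomorphism, and $\sigma(\tau)+|h_\varepsilon|\to\sigma$. Negation handles the opposite shape.

Write $\phi$ and $\Phi$ for the Gaussian density and distribution function. The derivatives of GELU, $t\Phi(t)$, and SiLU, $t/(1+e^{-t})$, are
$$\phi(t)\Bigl(t+\int_0^\infty e^{ts-s^2/2}\,ds\Bigr)\qquad\text{and}\qquad\frac{e^t}{(1+e^t)^2}\,(1+t+e^t).$$
In each expression, the last factor is strictly increasing and changes sign. Both activations are therefore strictly unimodal.

On $[-2^k\pi,2^k\pi]$, the function $\operatorname{dist}(t,2\pi\mathbb Z)$ is a composition of folds and affine maps. Since the cosine is strictly monotone on $[0,\pi]$, both cosine and sine are folding activations.

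Now take a separating network and pad its hidden layers to size $d$. Separation of compact sets survives small uniform perturbations. We may therefore make the square weight matrices invertible and the output row nonzero, and replace each activation by a folding map of $\mathbb R$. Applying such a map to one coordinate is a folding map of $\mathbb R^d$. Completing the output row to an invertible matrix finishes the proof. ∎

## Appendix C Locks and Their Persistence

### C.1 Proof of Lemma 3.4

We first observe that *no sphere or torus disjoint from $A\cup C$ separates $A$ from $C$*. The side of such a surface containing $A$ would be connected and would miss $C$, so it would lie in $X$. Its first homology would surject onto $H_1(X;\mathbb Q)=\mathbb Q^2$, although its first Betti number is at most one. The same argument shows that $B$ has genus two and $X_B\subset\operatorname{int}X$.

**(a)** Let $R=X\setminus\operatorname{int}X_B$. Suppose that $B$ or $C$ has a compressing disc in $R$. Compress along it and push the result into the interior of $R$. This gives one or two tori whose union meets a generic path from $A$ to $C$ an odd number of times. One of these tori separates $A$ from $C$, contradicting the observation.

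Thus both surfaces are incompressible in $R$. Since $C$ is also incompressible in $Y$, van Kampen's theorem shows that $\pi_1R$ injects into the fundamental group of $Y_B=R\cup_CY$. This proves (a).

**(b)** The surface $B$ cannot be incompressible on both sides, because $S^3$ is simply connected. By (a), it compresses in $X_B$. Cutting $X_B$ along a compressing disc gives one or two manifolds $Z_j$, each bounded by a torus. Accordingly,
$$\pi_1X_B=\pi_1Z_1*\mathbb Z\qquad\text{or}\qquad\pi_1X_B=\pi_1Z_1*\pi_1Z_2.$$

The maps $f_1,f_2$ give two subgroups isomorphic to $\mathbb Z^2$. By the Kurosh subgroup theorem, each is conjugate into some $\pi_1Z_j$. They cannot use the same factor: together they span $H_1(X;\mathbb Q)$, whereas $Z_j$ has first Betti number one. Hence there are two pieces, and the image of each $\pi_1Z_j$ in $\pi_1X$ contains $\mathbb Z^2$.

It follows that $Z_j$ is neither a solid torus nor contained in a ball in $X$. Its boundary is therefore incompressible in $X$. By Appendix B.1, $Z_j$ is isotopic to a shrunken summand of $X$. Thus $X_B=Z_1\natural Z_2\cong X$ with orientations.

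**(c)** Suppose that $(A,\rho B,C)$ is a lock. By (b), the side of $\rho B$ containing $A$ is orientation-preservingly homeomorphic to $X$. That side is $\rho Y_B$ or $\rho X_B$.

The first case is impossible because $Y_B$ has incompressible boundary and $X$ does not. In the second case, applying (b) also to $B$ gives an orientation-reversing self-homeomorphism of $X$. This contradicts Appendix B.1. ∎

### C.2 Proof of Proposition 3.5

Let $\rho(t,y)=(-t,y)$ and $W_i=F^{-1}O_i$. Each $W_i$ is invariant under $\rho$. Choose a lock with $A\cup C\subset W_0$ and $B\subset W_1$.

**Step 1: move the middle surface off the folding plane.** For a 2-cycle in $W_1$, define its *parity* as its mod 2 intersection number with a path from $A$ to $C$. Parity depends only on the homology class in $W_1$. A connected embedded surface has odd parity exactly when it separates $A$ from $C$. Thus $B$ has odd parity, and $\rho B$ has even parity by Lemma 3.4(c).

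Subdivide $B$ along $\{t=0\}$. Simplex by simplex, we have the identity
$$F_\#B+(\rho F)_\#B=B+\rho_\#B$$
of cycles in $W_1$. Exactly one cycle on the left therefore has odd parity. Replacing the whole lock by its mirror image if necessary, we may assume that this cycle is $F_\#B$.

Push the map $F|_B$ slightly into $\{t>0\}$. Its image then lies in the open set
$$W_1\cap\{t>0\}=O_1\cap\{t>0\}.$$
Apply (T2) to a compact manifold neighborhood of the image inside this set. Some component $B'$ of the resulting surface has odd parity. It has genus at most two, so $(A,B',C)$ is a lock, and $B'\subset O_1\cap\{t>0\}$.

**Step 2: incompressible surfaces keep their homotopy classes.** The ball $P=\{t\le0\}\cup\{\infty\}$ misses $B'$. Let $N$ be the side of $B'$ containing it. Let $S$ be a closed connected orientable surface of positive genus, and let $f:S\to W_0\cap N$ be a PL map that is $\pi_1$-injective into $N$. We claim that $Ff$ takes values in $\operatorname{int}N$ and is homotopic to $f$ there.

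Every loop in $f^{-1}(P)$ maps into a ball in $N$. By injectivity, it is null-homotopic in $S$. A regular neighborhood of $f^{-1}(P)$ is therefore contained in a finite union of disjoint discs in $S$. Outside the interiors of these discs, $Ff=f$.

The connected set $Ff(S)\subset O_0$ misses $B'$ and meets $N$, so it lies in $\operatorname{int}N$. Since $\pi_2N=0$, the two maps are homotopic on each disc relative to its boundary. This proves the claim.

**Step 3: recover a lock.** There are two cases.

*Case $N=X_{B'}$.* Here $C$ misses $P$, so $C=F(C)\subset O_0$. By Step 2, each $Ff_i$ is homotopic to $f_i$ in $X_{B'}\subset X$. The connected polyhedron $F(A)\subset O_0$ misses $B'$ and meets $X_{B'}$, so it lies in the interior of $X_{B'}$. Hence $(F(A),B',C)$ is a lock in $(O_0,O_1)$.

*Case $N=Y_{B'}$.* Here $A$ misses $P$, so $A=F(A)\subset O_0$. By Lemma 3.4(a), Step 2 applies to the inclusion of $C$. Theorem (T3) then gives a surface $C'\subset O_0\cap\operatorname{int}N$ that is ambient isotopic to $C$ relative to $B'$. Extend the isotopy by the identity on $X_{B'}$. It carries $(A,B',C)$ to $(A,B',C')$, which is therefore a lock in $(O_0,O_1)$. ∎

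### C.3 Proof of Theorem 3.6

Embed two copies of $E$ in disjoint balls in $\mathbb R^3$, preserving orientation. Apply (T1) to the closure of their complement in $S^3$, and move the resulting arc off $\infty$. The union $X$ of the two copies and a thin neighborhood of the arc is homeomorphic to $E\natural E$. Its boundary $C$ is incompressible on the other side.

Let $A$ be $X$ with a boundary collar removed, and let $B$ be the middle surface of that collar. The boundary tori of the two shrunken summands provide $f_1$ and $f_2$. This is a lock.

Now suppose that a folding map $G=G_m\circ\cdots\circ G_1$ separates $(A\cup C,B)$ for some lock. By approximation, assume that each $G_j$ is $F$ or a PL homeomorphism. The preimages under $G$ of $\{t<0\}$ and $\{t>0\}$ form a locked pair.

Homeomorphisms carry locks to locks, and Proposition 3.5 handles each fold. Applying these facts to $G_1,\ldots,G_m$ in order shows that $(\{t<0\},\{t>0\})$ is locked. This is impossible: the first halfspace is connected and misses the middle surface, so that surface cannot separate the other two pieces. ∎

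## Appendix D The Conserved Linking Matrix

### D.1 Proof of Lemma 3.7

Write $G(a)=(s,y)$ and $G(b)=(t,y')$. By hypothesis, $(a,b)\mapsto(s,t,y-y')$ maps $A\times B$ into
$$\Omega=(\mathbb R^2\times\mathbb R^{d-1})\setminus\{(s,t,0):|s|=|t|\}.$$
The set $\Omega\cap(\mathbb R^2\times\{0\})$ consists of the four sectors
$$s>|t|,\qquad s<-|t|,\qquad t>|s|,\qquad t<-|s|.$$
Each is a submanifold of codimension $d-1$, closed in $\Omega$ and cooriented by $\mathbb R^{d-1}$. Let $u_+,u_-,v_+,v_-$ be the pullbacks of their dual classes, in this order.

The sum of the four classes factors through $H^{d-1}(\mathbb R^{d-1};\mathbb Z)=0$. The generator of $H^{d-1}(\mathbb R^d\setminus\{0\};\mathbb Z)$ is dual to the positive first coordinate ray. For $G$, the preimage of this ray consists of the sectors with $s>t$. For $FG$, it consists of those with $|s|>|t|$. This proves (1).

The preimages of the first two sectors are compact. Their projections $A_+$ and $A_-$ to $A$ are disjoint, since $s$ has opposite signs on them. The class $u_+/z$ vanishes on $A\setminus A_+$, and $u_-/z'$ vanishes on $A\setminus A_-$. These two open sets cover $A$, so the cup product vanishes. The argument for $v_\pm$ is the same. ∎

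### D.2 Proof of Lemma 3.8

**The polyhedron $B$.** For each $i$, form $M_i$ by attaching a $(p+1)$-cell to a $p$-sphere $S_i$ with degree two. For each pair $i<j$ in the same block $I_k$, take a product $T_{ij}=S^p\times S^p$. Join its two factor spheres to $S_i$ and $S_j$ by cylinders $S^p\times[0,1]$. This gives an abstract complex $\widetilde B=\widetilde B_1\sqcup\widetilde B_2$, with one component for each block.

Map the two components into disjoint balls. Embed the products $T_{ij}$ disjointly, which is possible because $2p<d$. Put the remaining cells, of dimension at most $p+1$, in general position. The singular set has dimension at most $(p+1)+2p-d\le p-1$.

For each $i\in I_1$, join the top cells of $M_i$ and $M_{i^*}$ by an arc whose interior misses the image. Such disjoint arcs exist because the image has codimension at least two. Modify the top cell of $M_i$ near its arc as follows.

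- If $d=2p+2$, push a finger through the top cell of $M_{i^*}$, creating two transverse intersection points.
- If $d=2p+3$, form the connected sum with a small meridian $(p+1)$-sphere of the top cell of $M_{i^*}$.

Let $B=B_1\cup B_2$ be the resulting image. The singular set still has dimension at most $p-1$. The long exact sequences relative to this set and its image give
$$H^{p+1}(B;\mathbb Z)\cong H^{p+1}(\widetilde B;\mathbb Z). \tag{4}$$

Put $z_i=[M_i]$, so that $c_i=[S_i]$. For $x,y\in H^p(B)$,
$$\langle x\smile y,[T_{ij}]\rangle=x(c_i)y(c_j)+x(c_j)y(c_i).$$
If $x\smile y=0$, all these $2\times2$ minors vanish. This proves property 3.

**The polyhedron $A$.** Let $A$ be a large cube with an open regular neighborhood of $B$ removed. It is a deformation retract of $\mathbb R^d\setminus B$. Let $m_i$ be the class of a meridian $r$-sphere at a nonsingular point of the top cell of $M_i$. Property 1 is then immediate.

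Under Alexander duality and (4), the integral meridian class corresponds, up to sign, to the cellular cocycle dual to that top cell. It is therefore independent of the chosen point, up to sign. Twice this cocycle is the coboundary of the cochain equal to one on $S_i$ and on the factor spheres joined to $S_i$, with compatible orientations. Hence twice the integral meridian class is zero, and $m_i=\beta n_i$ for some $n_i\in H_{r+1}(A)$.

**Products on $A$.** For property 2, it suffices to find $\gamma\in H_{2r}(A)$ such that
$$\langle x\smile y,\gamma\rangle=\sum_{i=1}^6x(m_i)y(m_{i^*})\qquad\text{for all }x,y\in H^r(A). \t\tag{5}$$

Suppose that $d$ is even. Near a transverse intersection of $M_i$ and $M_{i^*}$, the set $B$ is the union of the two factors of $\mathbb R^{p+1}\times\mathbb R^{p+1}$. Its complement contains a product $S^p\times S^p$ with factor classes $m_i$ and $m_{i^*}$. Summing one such product for each $i\in I_1$ gives (5).

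Suppose that $d$ is odd. Then $B_1$ and $B_2$ are disjoint. Let $\gamma$ be the boundary of the regular neighborhood $N$ of $B_1$. By Alexander duality, write $x=x_1+x_2$ and $y=y_1+y_2$, where $x_k$ and $y_k$ measure linking with classes $\xi_k,\eta_k\in H_{p+1}(B_k)$.

The product $x_2\smile y_2$ extends over $N$, and $x_1\smile y_1$ extends over $S^d\setminus\operatorname{int}N$. Both therefore vanish on $\gamma$. On $\partial N$, the class $x_1$ is dual to the intersection with a chain bounded by $\xi_1$. This intersection is homologous to $\xi_1$ in $N$, and the same holds for $y_1$ and $\eta_1$. Consequently,
$$\langle x\smile y,\gamma\rangle=\operatorname{lk}(\xi_1,\eta_2)+\operatorname{lk}(\eta_1,\xi_2).$$

The coefficients of these cycles on the top cell of $M_i$ are $x(m_i)$ and $y(m_i)$. The two components initially lay in disjoint balls, so all linking between them comes from the three added meridians. This gives (5). ∎

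### D.3 Proof of Theorem 3.9

For an integral class $u\in H^{d-1}(A\times B;\mathbb Z)$, define a $6\times6$ matrix over $\mathbb F_2$ by
$$[u]_{ij}=\langle u,m_i\times z_j\rangle=\langle u,n_i\times c_j\rangle. \tag{6}$$
The two expressions agree because
$$\beta(n_i\times z_j)=m_i\times z_j+n_i\times c_j,$$
and reductions of integral cohomology classes vanish on the image of $\beta$.

If a folding map keeps $A$ and $B$ disjoint, so does every initial part of its composition. We have $[\theta(\mathrm{id})]=\mathrm{Id}$, and homeomorphisms leave the matrix unchanged. It remains to show that $[\theta(G)]=\mathrm{Id}$ implies $[\theta(FG)]=\mathrm{Id}$.

Put $U_\pm=[u_\pm]$ and $V_\pm=[v_\pm]$. By (1),
$$U_+=\mathrm{Id}+V_-,\qquad U_-=\mathrm{Id}+V_+,\qquad[\theta(FG)]=U_++U_-. \tag{7}$$

Use the first expression in (6), together with (2) and property 2 of Lemma 3.8. The column spaces of $U_+$ and $U_-$ are then orthogonal for the nondegenerate form $\omega(x,y)=\sum_ix_iy_{i^*}$. In particular,
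$$\operatorname{rank}U_++\operatorname{rank}U_-\le6. \tag{8}$$

Let $V_\pm^k$ be the $6\times3$ submatrix of $V_\pm$ with columns in $I_k$. By the second expression in (6), together with (2) and property 3, each row of $V_+^k$ and each row of $V_-^k$ form a linearly dependent pair. Thus either one of these two submatrices is zero, or both have rank one. Their ranks sum to at most three in the first case, and to two in the second.

By (7),
$$\operatorname{rank}U_++\operatorname{rank}U_-\ge12-\sum_{k=1}^2\bigl(\operatorname{rank}V_+^k+\operatorname{rank}V_-^k\bigr).$$
Comparison with (8) excludes the second case. So for each $k$, either $V_+^k=0$ or $V_-^k=0$.

Suppose that $V_-^k=0$ for one block and $V_+^{k'}=0$ for the other. For $i\in I_k$, the matrix $U_+$ then has the standard basis vector $e_i$ as a column, and $U_-$ has the column $e_{i^*}$. This contradicts orthogonality.

Hence $V_-=0$ or $V_+=0$. By (7), one of $U_+,U_-$ is the identity, and by (8) the other is zero. Therefore $[\theta(FG)]=\mathrm{Id}$. A separating map would have zero linking class, so none exists. ∎

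## Appendix E Constructive Upper Bounds

### E.1 Proof of Proposition 3.10

**One fold separates.** Enlarge $K_0$ and $K_1$ to disjoint compact polygonal surfaces. By the Schoenflies theorem, a homeomorphism carries their boundary curves to round circles centered on $\{t=0\}$, with the same nesting.

Each component is now a round disc with finitely many round holes, all centered on that line. Its image under $F$ is a closed topological disc, and different components have disjoint images. A second homeomorphism moves these discs to the required sides of a line.

It remains to approximate these maps by networks. Let $\mathcal N$ be the locally uniform closure of the width-two networks $\mathbb R^2\to\mathbb R^2$. It is closed under composition. We show that it contains all homeomorphisms and $F$.

**Homeomorphisms.** For GELU and SiLU,
$$2\sigma(\delta t)/\delta=t+\sigma''(0)\,\delta t^2+O(\delta^2),\qquad\sigma''(0)\ne0, \tag{9}$$
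locally uniformly in $t$. Thus $\mathcal N$ contains all affine maps, and it can apply $\sigma$ to one coordinate while retaining the other.

Call a polynomial vector field $Z$ *admissible* if, on every compact set, the uniform distance from $\mathrm{id}+hZ$ to $\mathcal N$ is $o(|h|)$ as $h\to0$. Composition shows that admissible fields form a vector space invariant under linear changes of coordinates. This space contains the affine fields and, by (9), the fields $x_1^2\partial_1$ and $x_2^2\partial_2$.

Euler's scheme, with local error $o(|h|)$, shows that the flow of an admissible field is approximable on every compact set where it exists. The commutator of two such flows at time $s$ is $\mathrm{id}+s^2[Z,Z']+O(s^3)$. Hence admissible fields are closed under Lie brackets. For $k\ge1$,
$$[x_1^2\partial_1,x_1^k\partial_2]=kx_1^{k+1}\partial_2,\qquad[x_1^{k-1}\partial_2,x_2^2\partial_2]=2x_1^{k-1}x_2\partial_2,$$
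$$[x_2\partial_1,x_1^k\partial_2]=kx_1^{k-1}x_2\partial_2-x_1^k\partial_1.$$
These identities give all the fields $x_1^k\partial_1$ and $x_1^k\partial_2$. Linear changes of coordinates then give $\ell(x)^kv$ for every linear form $\ell$ and vector $v$. So every polynomial field is admissible.

After an affine normalization, a diffeomorphism $\varphi$ satisfies $\varphi(0)=0$ and $D\varphi(0)=\mathrm{Id}$. It is joined to the identity by the smooth isotopy $\varphi(sx)/s$. On a compact neighborhood of the relevant trajectories, approximate the generating field by polynomial fields that are piecewise constant in time. Grönwall's inequality gives $\varphi\in\mathcal N$. By Appendix B.1, all homeomorphisms belong to $\mathcal N$.

**The fold.** For our activations, the function $h$ in (3) is a homeomorphism onto an open interval containing zero. On a given compact interval and for small $\eta>0$,
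$$|t|=\frac{\sigma(h^{-1}(\eta t))-\sigma(\tau)}{\eta}.$$
The inner map extends from that interval to a homeomorphism of $\mathbb R$. Hence $F\in\mathcal N$. ∎

### E.2 Proof of Theorem 3.11

The lower bound for $d\ge3$ follows from Lemma 3.2 and Theorems 3.6 and 3.9.

ReLU networks of width $d+1$ are uniformly dense in the continuous real functions on any cube in $\mathbb R^d$ [8], so they separate all disjoint compact pairs. For GELU and SiLU, $\sigma(\lambda t)/\lambda$ converges uniformly to $\mathrm{ReLU}(t)$ as $\lambda\to\infty$. Thus $w_\sigma(d)\le d+1$.

For $d=2$, Proposition 3.10 gives the upper bound. A network of width one factors through a single affine functional. That functional takes the same value at the center of a circle as at some point of the circle, so the network cannot separate the two. Hence $w_\sigma(2)=2$. ∎
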